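\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE The Godambe--Joshi Bound in High Dimensions\\[8pt] Is a Leave-One-Out Variance}
\end{center}
\begin{center}
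Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Godambe--Joshi bound is the usual standard of optimality for estimators of a finite population mean. It is reached when the regression function can be learned consistently, which is generally impossible when the covariates are as numerous as the sampled units. In this article, we find the exact bound that replaces it. The smallest anticipated variance among all design-unbiased estimators, linear or not, is asymptotically equal to the Horvitz--Thompson variance of the Bayes leave-one-out residuals. This holds for Gaussian covariates of any dimension, for any prior on a smooth class of regression models, and for Poisson, rejective and simple random sampling, provided that the sample size does not sit at a jump of the learning curve. The inclusion probabilities may depend on the covariates. Under Poisson sampling, every prediction rule with asymptotically minimal risk yields a design-unbiased estimator that attains the bound. This estimator is asymptotically normal under the design, and its leave-one-out variance estimator is consistent without any correction for the dimension.
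\end{abstract}

\section{Introduction}

Model-assisted estimators use a regression model to gain precision and rely on the sampling design for validity. Their efficiency is traditionally measured against the bound of \citet{GJ}. If the values $y_i$ are independent with variances $\sigma_i^2$, every design-unbiased estimator of their mean has anticipated variance at least
\begin{equation}\label{eq:GJ}
\frac1{N^2}\sum_{i=1}^N\Big(\frac1{\pi_i}-1\Big)\sigma_i^2,
\end{equation}
where the $\pi_i$ are the inclusion probabilities. The bound is attained asymptotically by the generalized regression (GREG) estimator \citep{IF,RS}, by local polynomial estimators \citep{BO}, and by cross-fitted machine learning estimators \citep{An}. In these results the number of covariates is fixed and the fitted regression function converges to the true one.

When the number of covariates $p$ is proportional to the sample size $n$, the fit no longer converges, and the usual variance estimators are biased \citep{EDH}. \citet{BD} studied this regime under Bernoulli sampling, with Gaussian covariates and a linear model. Their formulas show that the mean squared error of the GREG estimator exceeds \eqref{eq:GJ} by the factor $(1-p/n)^{-1}$. They also found a cancellation: the leave-one-out variance estimator of \citet{OM} is inflated by exactly the same factor, and is therefore asymptotically unbiased. They asked whether the cancellation survives unequal inclusion probabilities.

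Their finding suggests a broader question. The variance of one particular estimator is given by \eqref{eq:GJ} with $\sigma_i^2$ replaced by a leave-one-out prediction error. Does the same substitution, made with the best possible predictor, give the best possible variance?

Earlier work does not answer this. An unknown regression function makes the $y_i$ dependent, and the optimality theory for correlated populations \citep{Tam,MS} is concerned mainly with linear estimators. In the closely related problem of estimating a treatment effect, \citet{Wager} expressed the variance of regression adjustments through their prediction risk, and \citet{Jiang} showed that cross-fitting creates covariance terms of leading order. Both papers concern specific estimators. \citet{Mou} proved upper bounds and local minimax lower bounds that account for the difficulty of learning the regression function, but their constants are not sharp.

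\paragraph{Contributions.} We show that the answer is yes. First, we identify the optimal variance over all design-unbiased estimators, with its exact constant. The dimension and the prior are arbitrary, and the models include linear and logistic regressions, sparse or not, as well as smooth neural networks. To our knowledge, this is the first sharp efficiency bound for a general class of models that cannot be learned consistently. Second, we show that the bound is attained by the subsampling Rao--Blackwell construction of \citet{SZ}, which is also close to the estimator of \citet{WG}, applied to any asymptotically optimal prediction rule. Third, we prove that the cancellation holds for this efficient estimator under unequal probabilities. Its leave-one-out variance estimator is consistent for the design variance itself, and the resulting confidence intervals are valid.

The proofs borrow two ideas. Subsampling stabilizes any algorithm, as shown by \citet{SBW}. A small amount of side information forces posterior quantities to concentrate, a device from the statistical physics of inference \citep{Mon,KM,BM}. The main new steps are Lemmas~\ref{lem:score} and~\ref{lem:cancel}.

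\paragraph{Outline.} Section~\ref{sec:setup} defines the bound and the estimator. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} evaluates the bound in the linear model, and Section~\ref{sec:final} discusses what remains open. The proofs are in the Appendix.

\section{Basic setup}\label{sec:setup}

\subsection{Design-unbiased estimation}

The target is the mean $\mu:=N^{-1}\sum_{i\in U_N}y_i$ over the population $U_N:=\{1,\dots,N\}$. The covariates $X:=(x_i)_{i\in U_N}$, with $x_i\in\R^{p_N}$, are known for every unit. Unless stated otherwise, the sample $S$ is drawn by Poisson sampling with probabilities $\pi_i=\pi_N(x_i)$, where $\pi_N$ is a measurable function. An estimator is any function of $(X,S,(y_i)_{i\in S})$, possibly randomized. We write $\P_p$, $\E_p$ and $\V_p$ for probability, expectation and variance with the population held fixed. An estimator $\widehat\mu$ is design-unbiased if $\E_p\widehat\mu=\mu$ for every population.

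\subsubsection*{A joint framework}

A parameter $\theta$ is drawn from a prior $\xi_N$, independently of $X$. Given $(\theta,X)$, the $y_i$ are independent, with densities $f_\theta(\cdot\mid x_i)$ and means $g_\theta(x_i)$. Densities are taken with respect to a fixed measure $\lambda$, which is either Lebesgue measure on an interval or counting measure on a set of at least two integers. The symbols $\P$, $\E$ and $\V$ refer to all sources of randomness. Our object of study is the optimal anticipated variance
\[
\cV_N:=\inf\big\{\E\,\V_p(\widehat\mu):\ \widehat\mu\text{ is design-unbiased}\big\}.
\]
The classical bound \eqref{eq:GJ} corresponds to a prior concentrated at one point.

\subsubsection*{High-dimensional asymptotics}

We let $N\to\infty$ and write $n:=N\E\pi_1$ for the expected sample size. The dimension $p_N$, the family $(f_\theta)$ and the prior may all change with $N$. No relation between $p_N$ and $n$ is imposed.

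It is useful to vary the sample size. The design at \emph{level} $t\in\R$ has probabilities $\pi_i(t)$ defined by $\operatorname{logit}\pi_i(t)=\operatorname{logit}\pi_i+t$. We realize all levels together. Let $L_1,\dots,L_N$ be independent standard logistic variables, independent of the population, and put
\[
I_i(t):=\one\{L_i\le \operatorname{logit}\pi_i(t)\},\qquad z_i(t):=\frac{I_i(t)}{\pi_i(t)}-1,\qquad c_i(t):=\frac1{\pi_i(t)}-1=e^{-t}c_i(0).
\]
The samples $S(t):=\{i:I_i(t)=1\}$ increase with $t$, and $S=S(0)$. Let $\cF(t)$ be the $\sigma$-field generated by $X$ and by the pairs $(I_j(u),I_j(u)y_j)$ for $j\in U_N$ and $u\le t$. Define $\cF_i(t)$ in the same way, with $X$ and the pairs for $j\ne i$ only.

\subsection{The leave-one-out bound and its estimator}

The Bayes leave-one-out prediction and residual of unit $i$ are
\[
m_i(t):=\E[y_i\mid\cF_i(t)],\qquad r_i(t):=y_i-m_i(t).
\]
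Thus $m_i(t)$ is the posterior mean of $g_\theta(x_i)$ computed from the units of $S(t)\setminus\{i\}$. The \emph{leave-one-out bound} is $\cB_N:=\cB_N(0)$, where
\begin{equation}\label{eq:B}
\cB_N(t):=\frac1{N^2}\sum_{i\in U_N}\E\Big[\Big(\frac1{\pi_i(t)}-1\Big)r_i(t)^2\Big].
\end{equation}
This is a decreasing function of $t$.

Now take any prediction rule, and let $\widehat m_i(t)$ be its prediction at $x_i$ after training on $S(t)\setminus\{i\}$. For $t<0$, the sample $S(t)$ can be simulated from $S$ by keeping each unit $j$ with probability $\pi_j(t)/\pi_j$. For $\delta\in(0,1/2)$, we average over such subsamples:
\[
\widetilde m_i:=\frac1\delta\int_{-2\delta}^{-\delta}\E_p[\widehat m_i(t)\mid S]\,dt .
\]
The point estimator and its variance estimator are
\begin{equation}\label{eq:est}
\widehat\mu_\delta:=\frac1N\Big(\sum_{i\in U_N}\widetilde m_i+\sum_{i\in S}\frac{y_i-\widetilde m_i}{\pi_i}\Big),\qquad
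\widehat V_\delta:=\frac1{N^2}\sum_{i\in S}\frac{1-\pi_i}{\pi_i^2}\,(y_i-\widetilde m_i)^2 .
\end{equation}
Since $\widetilde m_i$ does not depend on whether $i$ is sampled, $\widehat\mu_\delta$ is design-unbiased, whether or not the model is correct. The estimator $\widehat V_\delta$ is the one studied by \citet{BD}, with $\widetilde m_i$ in place of the leave-one-out least squares prediction.

\section{Main results}\label{sec:main}

\subsection{Regularity conditions and two properties of leave-one-out residuals}

The norm of a tensor is the Euclidean norm of its entries. We use the following conditions.

\begin{itemize}
\item[(A1)] We have $n\to\infty$, and there is $\varrho>0$ such that $\varrho n/N\le\pi_N(x)\le\min\{n/(\varrho N),\,1-\varrho\}$ for all $N$ and $x$.
\item[(A2)] $\lim_{\delta\downarrow0}\limsup_{N\to\infty}n\{\cB_N(-\delta)-\cB_N(\delta)\}=0$.
\item[(C1)] The $x_i$ are independent with law $\gamma:=\mathcal N(0,I_{p_N})$.
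\item[(C2)] The functions $x\mapsto\log f_\theta(y\mid x)$ are smooth. For all integers $k\ge0$ and $q\ge1$, the quantities
\[
\sup_{x,y}f_\theta(y\mid x),\qquad \iint|y|^qf_\theta\,d\lambda\,d\gamma,\qquad \int\sup_y\Big(\frac{\|\nabla_x^k\log f_\theta(y\mid x)\|}{1+y^2}\Big)^qd\gamma(x)
\]
are bounded uniformly in $N$ and $\theta$.
\end{itemize}

Assumption (A1) allows the sampling fraction to vanish. Assumption (A2) says that a small relative change of the sample size has a small effect on the best prediction error. By monotonicity and Helly's theorem, every subsequence has a further subsequence along which (A2) holds at all but countably many levels.

Assumption (C2) covers Gaussian and logistic regression on any predictor $\eta_\theta(x)$ whose mean and derivative tensors of each order are uniformly bounded. This includes $\eta_\theta(x)=\beta_0+x^\top\beta$ under \emph{any} prior supported on a fixed Euclidean ball. By the chain rule, the bounds on derivatives are preserved when the argument is passed through an affine map of bounded operator norm, or through a coordinatewise map with bounded derivatives. Neural networks with a bounded number of such layers are therefore covered. For the same reason, so are correlated Gaussian covariates and uniform covariates, after a change of variables. Under (A1), (C1) and (C2), $\cB_N$ has exact order $1/n$.

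Our results rest on two properties of the residuals. The first is that a residual is nearly the conditional expectation of a score, that is, of a variable that has mean zero even when $\theta$ is known.

\begin{lemma}\label{lem:score}
Assume (A1), (C1) and (C2). There are sets $\mathcal T_N\subset[-1,1]$, of Lebesgue measure tending to $2$, with the following property. For every $\eps>0$, there are a constant $C_\eps$ and a random vector $W$, drawn given $\theta$ independently of everything else, such that for large $N$ and every $t\in\mathcal T_N$ there are variables $s_i=s(\theta,W,x_i,y_i)$ with
\[
\E[s_i\mid\theta,W,X]=0,\qquad \E s_i^4\le C_\eps,\qquad \E\{\psi_i-r_i(t)\}^2\le\eps^2,
\]
where $\psi_i:=\E[s_i\mid y_i,\cF_i(t),W]$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:score}.\end{proof}

The second property is the cancellation. After a small modification of the residuals, the covariances between units contribute nothing to the variance. An event is called symmetric if it is invariant under relabeling of the units.

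\begin{lemma}\label{lem:cancel}
Assume (A1), (C1) and (C2). Let $A=A_N$ be a symmetric event determined by $(\theta,X,y)$, and let $\eps>0$. There are variables $\rho_i(t)$, defined symmetrically in the units as functions of $(\theta,X,y)$ and $(I_j(t))_{j\ne i}$, such that $\E\rho_i(t)^4\le16\,\E y_1^4$ and, for large $N$,
\[
\int_{-1}^1\bigg[\big(\E\{\rho_1(t)-\one_Ar_1(t)\}^2\big)^{1/2}+\frac n{N^2}\Big|\E\Big\{\sum_iz_i(t)\rho_i(t)\Big\}^2-\E\sum_ic_i(t)\rho_i(t)^2\Big|\bigg]dt\le\eps .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:cancel}.\end{proof}

\subsection{The optimal variance}

\begin{result}\label{res:bound}
Assume (A1), (C1) and (C2).
\begin{itemize}
\item[(i)] Under (A2),
\[
\frac{\cV_N}{\cB_N}\xrightarrow[N\to\infty]{}1 .
\]
Moreover, every sequence of estimators with $\E(\E_p\widehat\mu-\mu)^2=o(N^{-1})$ satisfies $\liminf_N\E\,\V_p(\widehat\mu)/\cB_N\ge1$.
\item[(ii)] Without (A2), the equivalence holds at most sample sizes. If $\cV_N(t)$ is the optimal variance for the design at level $t$, then $\int_{-1}^1|\cV_N(t)/\cB_N(t)-1|\,dt\to0$.
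\end{itemize}
\end{result}
\begin{proof}See Appendix~\ref{pf:bound}.\end{proof}

The condition on the design bias in (i) is the one that \citet[Remark~1]{BD} postulate for the GREG estimator.

\begin{remark}
For general dependent populations, \eqref{eq:B} is neither a lower nor an upper bound. Consider Bernoulli sampling with $q:=1-\pi$, and a population made of independent pairs $(y,y')$ with $y\sim\mathcal N(0,1)$. Whether $y'=y$ or $y'=-y$, each pair contributes $2q^2/\pi$ to $N^2\cB_N$. If $y'=y$, then \eqref{eq:GJ} applied to the pairs gives the larger lower bound $4q^2/(1-q^2)$. If $y'=-y$, the design-unbiased estimator $II'(y+y')/\pi^2$ of the pair total has variance zero.
\end{remark}

The same optimum holds for designs of fixed size. The rejective design is the law of $S$ given $X$ and $|S|=\lfloor\sum_i\pi_i\rfloor$. For equal probabilities, it is simple random sampling without replacement.

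\begin{corollary}\label{cor:rej}
Assume (A1), (A2), (C1) and (C2). Under the rejective design, the infimum of $\E\,\V_p(\widehat\mu)$ over all design-unbiased estimators is $\cB_N\{1+o(1)\}$.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:rej}.\end{proof}

\subsection{Efficient estimation and inference}

\begin{result}\label{res:inf}
Assume (A1), (A2), (C1) and (C2). Suppose that the excess risk of the prediction rule vanishes, in the sense that for some $\delta_0>0$,
\begin{equation}\label{eq:learner}
\int_{-\delta_0}^0\big[\E\{y_1-\widehat m_1(t)\}^2-\E r_1(t)^2\big]dt\longrightarrow0 .
\end{equation}
Then there is a sequence $\delta=\delta_N\to0$ for which the following statements hold.
\begin{itemize}
\item[(i)] The estimator is efficient: $\E\,\V_p(\widehat\mu_\delta)/\cV_N\to1$.
\item[(ii)] The variance estimator is consistent: $\widehat V_\delta/\V_p(\widehat\mu_\delta)\xrightarrow{\P}1$.
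\item[(iii)] The studentized estimator is asymptotically normal under the design:
\[
\sup_{x\in\R}\Big|\P_p\big(\widehat\mu_\delta-\mu\le x\,\widehat V_\delta^{1/2}\big)-\Phi(x)\Big|\xrightarrow{\P}0 .
\]
\end{itemize}
\end{result}
\begin{proof}See Appendix~\ref{pf:inf}.\end{proof}

The posterior mean always satisfies \eqref{eq:learner}. For other rules, no rate of convergence and no stability property is required. The fitted function need not converge to any limit.

\section{An illustration: the linear model}\label{sec:ex}

Take Bernoulli sampling with $p_N/n\to\kappa\in(0,1)$. Let $y_i=x_i^\top\beta+\epsilon_i$, where $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\beta$ is uniform on the sphere of radius $b$. \citet{Dicker} showed that optimally tuned ridge regression is asymptotically minimax on this sphere. By rotation invariance, it is then asymptotically Bayes. Its limiting prediction error is the positive solution $v$ of
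\[
v=\sigma^2+\frac{b^2\kappa v}{b^2+\kappa v}.
\]
This is continuous in $\kappa$, so (A2) holds. Hence $\cV_N\sim v(1-\pi)/(N\pi)$, and \eqref{eq:est} with ridge regression is efficient. In the same units, the bound \eqref{eq:GJ} equals $\sigma^2$, and the limiting model mean squared error of the GREG estimator is $\sigma^2/(1-\kappa)$ by the formulas of \citet{BD}. For $b=\sigma=1$, the values are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
$\kappa$ & 0.1 & 0.3 & 0.5 & 0.8\\
\midrule
Godambe--Joshi bound & 1 & 1 & 1 & 1\\
Optimal variance & 1.10 & 1.28 & 1.41 & 1.55\\
GREG estimator & 1.11 & 1.43 & 2 & 5\\
\bottomrule
\end{tabular}
\end{center}

For every $b>0$ we have $\sigma^2<v<\sigma^2/(1-\kappa)$. The classical bound is thus unattainable, and the GREG estimator is inefficient. On the other hand, $v\to\sigma^2/(1-\kappa)$ as $b\to\infty$. No design-unbiased estimator can therefore reduce the factor $(1-\kappa)^{-1}$ uniformly in $\beta$. For generalized linear models with independent coefficients, the limiting Bayes prediction errors computed by \citet{BKMMZ} can be inserted in \eqref{eq:B} in the same way.

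\section{Final remarks}\label{sec:final}

The leave-one-out formula plays two roles in high dimensions. It gives the smallest variance that a design-unbiased estimator can have, and it provides a consistent variance estimator for a procedure that reaches this minimum.

The results have limits. They are asymptotic, and give no rate and no rule for choosing $\delta$. For some priors, a rule satisfying \eqref{eq:learner} may be expensive to compute. Result~\ref{res:inf} is proved for Poisson sampling and for efficient rules only, so it makes no claim about the GREG estimator under unequal probabilities. The proofs use Hermite expansions and do not cover discrete covariates. Finally, unlike \eqref{eq:GJ}, our bound is not asserted for every design with the given inclusion probabilities. Its analogue for balanced designs remains to be found.

\appendix

\section{Additional notation}

\paragraph{Conventions.} Assumptions (A1), (C1) and (C2) are in force throughout. Constants $C$ depend only on $\lambda$ and the bounds in these assumptions, and subscripts show any further dependence. Terms $o(1)$ refer to $N\to\infty$ with the other parameters fixed. We write $\|\cdot\|_q$ for the norm of $L^q(\P)$, and set
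\[
\tau:=N\mu,\qquad \nu:=N^2/n .
\]
For bounded $t$, both $\pi_i(t)$ and its derivative $\pi_i(t)\{1-\pi_i(t)\}$ have exact order $n/N$, and $c_i(t)$ has exact order $\nu/N$. The level is omitted when it is clear. All constructions are symmetric in the units, so averages over $i$ may be evaluated at $i=1$.

\paragraph{Design operators.} Let $F$ be a function of the population and of the indicators at level $t$. We put $D_iF:=F|_{I_i=1}-F|_{I_i=0}$ and $\partial_iF:=\pi_i(t)D_iF$. When $F$ is written as a multilinear polynomial in the $z_j(t)$, $\partial_iF$ is its derivative in $z_i$. If $F$ is defined at a level $s<t$, its \emph{lift} to level $t$ is $F^\up:=\E_p[F\mid S(t)]$. The lift of an estimator is an estimator for the design at level $t$.

\paragraph{Function spaces.} Let $\bY:=L^2((1+y^2)^2\lambda)$ and $\bH:=L^2(\gamma;\bY)$. Let $\Pi_d$ be the orthogonal projection on polynomials in $x$ of degree at most $d$. By (C2) and H\"older's inequality, each $\nabla^kf_\theta/f_\theta$ has bounded moments of all orders under $f_\theta$. Since $f_\theta$ is bounded, this and the Cauchy--Schwarz inequality give
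\begin{equation}\label{eq:basic}
\|\nabla^kf_\theta\|_\bH\le C_k,\qquad \|f_\theta-\Pi_df_\theta\|_\bH^2\le C/d,\qquad \int(1+|y|)|h|\,d\lambda\le C\|h\|_\bY\quad(h\in\bY).
\end{equation}
In particular, $g_\theta$ is a bounded linear image of $f_\theta$. The case $k=0$ of (C2) gives, for all $\theta$ and $\theta'$,
\begin{equation}\label{eq:basic2}
\iint(\log f_{\theta'})^2f_\theta\,d\lambda\,d\gamma\le C,\qquad \iint(y-g_\theta)^2f_\theta\,d\lambda\,d\gamma\ge1/C .
\end{equation}
For the second bound, note that $f_\theta(y\mid x)\ge e^{-C(1+y^2)}$ for all $x$ in a set of measure at least $1/2$. It follows that $1/C\le n\cB_N(t)\le C$.

We use two standard facts, whose constants do not depend on the dimension \citep[Chapter~2]{NP}. First, for Hilbert-valued polynomials of degree at most $d$, the $L^4(\gamma)$ norm is at most $C_d$ times the $L^2(\gamma)$ norm (hypercontractivity). Second, if $\nabla^*=x-\nabla$ is the adjoint of $\nabla$, then $\|(\nabla^*)^jv\|\le C_j\sum_{l\le j}\|\nabla^lv\|$ in $L^2(\gamma)$.

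\paragraph{Regular levels.} Put $\bar f_t:=\E[f_\theta\mid\cF_1(t)]$. This is a bounded martingale in $\bH$, and it is independent of $x_1$. With $h_N:=n^{-1/6}$, a level $t\in[-1,1]$ is called \emph{regular} if
\[
\E\|\bar f_{t+h_N}-\bar f_t\|_\bH^2\le h_N^{1/2}.
\]
The left side integrates to at most $Ch_N$, so the other levels have measure at most $Ch_N^{1/2}$. We take for $\mathcal T_N$ the set of regular levels. Limits stated at regular levels are uniform over $\mathcal T_N$.

\paragraph{Side information.} A random element $W$ is \emph{side information at level $t$} if it meets three requirements. It is conditionally independent of $(L_j)_j$ given $(\theta,X,y,S(t))$. Its joint law with the units is invariant under relabeling. Finally, its conditional mutual information with $y$ given $\cF(t)$ is $O(n^{2/3})$.

When $W$ is generated from the population alone, we treat it as part of the population in $\E_p$. We then write $P_i^W(t)$ for the density of $y_i$ given $(\cF_i(t),W)$, and define $m_i^W$, $r_i^W$ and $\bar f_t^W$ by adding $W$ to the conditioning. The density without $W$ is $P_i(t)$.

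\section{Proofs of the main results}

\subsection{Proof of Result \ref{res:bound}}\label{pf:bound}

\subsubsection*{Lower bound}

Let $T=N\widehat\mu$, and suppose that $b:=\E_pT-\tau$ satisfies $\E b^2=o(N)$. We may assume that $\E\,\V_p(T)=O(\nu)$, and constants may depend on this bound. Fix $\delta\in(0,1/2)$ and $\eps\in(0,1)$. Apply Lemma~\ref{lem:cancel} to the sure event, with $\eps\delta/8$ in place of $\eps$. For large $N$, there is a regular $t\in[\delta/2,\delta]$ at which its integrand is at most $\eps$. We work at this level, take $s_i$ and $\psi_i$ from Lemma~\ref{lem:score}, and put
\[
R:=T^\up-\E_pT,\qquad R':=\sum_iz_i\rho_i .
\]
Lemma~\ref{lem:design}(b) gives $\E\sum_ic_i(\partial_iR)^2\le C_\delta\nu$. Also, $\partial_iR$ is a function of $y_i$ and $\cF_i(t)$. By Lemma~\ref{lem:design}(a) and the Cauchy--Schwarz inequality,
\[
\E[RR']=\sum_i\E[c_i\rho_i\partial_iR]=\sum_i\E[c_i\psi_i\partial_iR]+O(C_\delta\eps\nu)=\sum_i\E[c_is_i\partial_iR]+O(C_\delta\eps\nu).
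\]
Now $\E_p\partial_iR=\E_pT-\E_p[T^\up|_{I_i=0}]$. The last term does not depend on $y_i$, so it is orthogonal to $c_is_i$. Therefore
\[
\sum_i\E[c_is_i\partial_iR]=\sum_i\E[c_is_iy_i]+\E\Big[b\sum_ic_is_i\Big].
\]
The variables $c_is_i$ are orthogonal, so $\E(\sum_ic_is_i)^2\le C_\eps\nu^2/N$, and the term containing $b$ is $o(\nu)$. Since $\E[s_i\mid\cF_i(t)]=0$, we have $\E[c_is_iy_i]=\E[c_is_ir_i]=\E[c_i\psi_ir_i]$. Hence, for large $N$, both $\E[RR']$ and $\E R'^2$ equal $N^2\cB_N(t)+O(C_\delta\eps\nu)$. As $\E\,\V_p(T)=\E(T-T^\up)^2+\E R^2$, we obtain
\begin{equation}\label{eq:pyth}
\E\,\V_p(T)=N^2\cB_N(t)+\E(T-T^\up)^2+\E(R-R')^2+O(C_\delta\eps\nu).
\end{equation}
Since $\eps$ is arbitrary,
\begin{equation}\label{eq:lower}
\E\,\V_p(T)\ge N^2\cB_N(\delta)-o(\nu).
\end{equation}

\subsubsection*{Upper bound}

Let $T=N\widehat\mu_\delta$, with the posterior mean as prediction rule. Lifting to level $0$,
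\[
T-\tau=\frac1\delta\int_{-2\delta}^{-\delta}\Big(\sum_iz_i(t)r_i(t)\Big)^\up dt .
\]
Let $A$ be a symmetric population event, and take $\rho_i$ from Lemma~\ref{lem:cancel}. Multiply the identity by $\one_A$ and replace $\one_Ar_i$ by $\rho_i$. By Lemma~\ref{lem:design}(c), the error has $L^2$ norm at most $C_\delta\eps\sqrt\nu$. Jensen's inequality removes the lift and the average over $t$, and Lemma~\ref{lem:cancel} evaluates the remaining second moment. Letting $\eps\to0$ gives
\begin{equation}\label{eq:upper}
\E[\one_A\V_p(T)]\le\frac1\delta\int_{-2\delta}^{-\delta}\E\Big[\one_A\sum_ic_i(t)r_i(t)^2\Big]dt+o(\nu).
\end{equation}
In particular, $\E\,\V_p(T)\le N^2\cB_N(-2\delta)+o(\nu)$.

\subsubsection*{Conclusion}

Statement (i) follows from \eqref{eq:lower}, \eqref{eq:upper} and (A2). For (ii), note that the design at any fixed level $t$ satisfies (A1). Therefore
\[
n|\cV_N(t)-\cB_N(t)|\le n\{\cB_N(t-2\delta)-\cB_N(t+\delta)\}+o(1).
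\]
The left side is bounded, as the Horvitz--Thompson estimator shows. The first term on the right integrates to at most $C\delta$. Dominated convergence completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:rej}}\label{pf:rej}

Let $n^*:=\lfloor\sum_i\pi_i\rfloor$. Given $X$, the law of $S(t)$ conditional on $|S(t)|=k$ does not depend on $t$, and it increases stochastically with $k$ \citep{Efron}. By Strassen's theorem, a sample with this law can be subsampled to obtain the law for any smaller size. By Chernoff's bound, the events $\{|S(\delta)|<n^*\}$ and $\{|S(-\delta)|\ge n^*\}$ have design probability at most $e_N:=e^{-n/C_\delta}$ for large $N$.

\textbf{Lower bound.} Let $T$ be unbiased for $\tau$ under the rejective design. If $|S(\delta)|\ge n^*$, draw a rejective subsample of $S(\delta)$ and report $T/\P_p(|S(\delta)|\ge n^*)$. Otherwise report $0$. This estimator is unbiased at level $\delta$, and its variance is at most $(1+2e_N)\V_p(T)+2e_N\tau^2$. By \eqref{eq:lower} for that design, $\E\,\V_p(T)\ge N^2\cB_N(2\delta)-o(\nu)$.

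\textbf{Upper bound.} From a rejective sample we can simulate $S':=S(-\delta)$ conditioned on $E:=\{|S'|\le n^*\}$. Let $T=\sum_i(I_iy_i/\pi_i-z_i\widetilde m_i)$ be the estimator of \eqref{eq:upper} for the design at level $-\delta$. Put
\[
T^\circ:=\sum_i\Big(\frac{I_iy_i}{\P_p(i\in S'\mid E)}-z_i\widetilde m_i\one\{|S'\setminus\{i\}|<n^*\}\Big).
\]
The event in the indicator implies $E$ and does not involve $I_i$. Hence $\E_p[T^\circ\mid E]=\tau$. Moreover, $\P_p(i\in S'\mid E)=\pi_i(-\delta)\{1+O(e_N)\}$ and $\|\widetilde m_i\|_4\le C$, so $\|\one_E(T^\circ-T)\|_2\le CNe_N^{1/4}=o(\sqrt\nu)$. The anticipated variance of $T^\circ$ is thus at most $N^2\cB_N(-3\delta)+o(\nu)$. We conclude by (A2). \qed

\subsection{Proof of Result \ref{res:inf}}\label{pf:inf}

Fix $\delta<\min(\delta_0,1)/2$ and let $T=N\widehat\mu_\delta$. The integrand in \eqref{eq:learner} equals $\|\widehat m_1(t)-m_1(t)\|_2^2$. By Lemma~\ref{lem:design}(c), replacing the rule by the posterior mean changes $T$ by $o(\sqrt\nu)$ and $\widetilde m_1$ by $o(1)$ in $L^2$. We may therefore assume that the rule is the posterior mean.

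Put $\omega:=n\{\cB_N(-2\delta)-\cB_N(\delta)\}$, so that $\delta/C\le\omega\le C$. We write $Y\approx Y'$ when $\E|Y-Y'|\le C\sqrt\omega+o(1)$. By (A2), $\lim_{\delta\to0}\limsup_N\omega=0$. A diagonal argument then provides $\delta_N\to0$ along which all the errors below vanish. Statement (i) follows from \eqref{eq:upper} and Result~\ref{res:bound}.

\subsubsection*{Proof of (ii)}

By orthogonality of martingale increments, $\|m_1(t)-m_1(t')\|_2^2\le C\omega$ for $t,t'\in[-2\delta,\delta]$. By Jensen's inequality, the same bound holds with $m_1(t')$ replaced by $\widetilde m_1$, or by its lift to a level in $[0,\delta]$. Let
\[
q(t):=\nu^{-1}\sum_ic_i(0)\,\E_pr_i(t)^2,\qquad q:=q(0),\qquad v:=\V_p(T)/\nu .
\]
Then $q(t)\approx q$ on $[-2\delta,\delta]$, and $\|q\|_2\le C$. With $A=\{v>q\}$, inequality \eqref{eq:upper} gives $(v-q)_+\approx0$. Inequality \eqref{eq:lower} gives $\E v\ge\E q-\omega-o(1)$. Hence $v\approx q$.

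Take $t_*$ and $G(\cdot)$ from Lemma~\ref{lem:lln}. We have $n\widehat V_\delta\approx G(0)$ and $\E_pG(t)=q(t_*)$. That lemma therefore gives
\begin{equation}\label{eq:allsame}
n\widehat V_\delta\approx G(t)\approx v\approx q\approx\E[q(t_*)\mid\theta]\qquad(|t|\le1).
\end{equation}
The last quantity is at least $1/C$ by \eqref{eq:basic2}, which proves (ii).

\subsubsection*{Proof of (iii)}

We use Stein's method. Fix $\eps>0$, and take $t$, $R$, $R'$, $\rho_i$, $s_i$ and $W$ as in the proof of \eqref{eq:pyth}. We work at level $t$. By \eqref{eq:pyth} and \eqref{eq:upper},
\begin{equation}\label{eq:close}
\E(T-\tau-R)^2+\E(R-R')^2\le\nu\{\omega+C_\delta\eps+o(1)\}.
\end{equation}
Here $R=\sum_jz_j(y_j-\widetilde m_j^\up)$, so that
\[
\partial_iR=y_i-\widetilde m_i^\up+\chi_i,\qquad \chi_i:=-\sum_{j\ne i}z_j\,\partial_i\widetilde m_j^\up,\qquad \|\partial_1R\|_2+\|\chi_1\|_2\le C_\delta .
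\]

\textbf{Step 1: integration by parts.} Let $\phi(x)=e^{\mathrm i\zeta x}$, with $\zeta$ in a fixed compact set on which constants may depend. On $\{I_i=1\}$, removing unit $i$ decreases $R$ by $\partial_iR/\pi_i$, and $\pi_i\sqrt\nu$ has order $\sqrt n$. On this event, therefore,
\[
\sqrt\nu\,\partial_i\phi(R/\sqrt\nu)=\partial_iR\,\big[\phi'(R/\sqrt\nu)+O(\min\{1,|\partial_iR|/\sqrt n\})\big].
\]
In Lemma~\ref{lem:design}(a), we may insert the factor $I_i/\pi_i$ on the right side. Since $\|\rho_1\|_4\le C$, we obtain
\begin{equation}\label{eq:stein}
\E\Big|\E_p\Big[\frac{R'}{\sqrt\nu}\phi\Big(\frac R{\sqrt\nu}\Big)-\Gamma\phi'\Big(\frac R{\sqrt\nu}\Big)\Big]\Big|\to0,\qquad
\Gamma:=\frac1\nu\sum_i\frac{I_i}{\pi_i}c_i\rho_i\,(y_i-\widetilde m_i^\up+\chi_i).
\end{equation}
The part of $\Gamma$ without the $\chi_i$ is within $C(\sqrt\omega+\eps)$ of $G(t)$ in $L^1$. In the other part, we replace $\rho_i$ by $\psi_i$, at a cost of $C_\delta\eps$. On $\{I_i=1\}$, we have $\psi_i=\E[s_i\mid\cF(t),W]$, and $\chi_i$ is observed. This part thus becomes
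\[
\E[Y\mid\cF(t),W],\qquad\text{where}\quad Y:=\frac1\nu\sum_i\frac{I_i}{\pi_i}c_is_i\chi_i .
\]

\textbf{Step 2: $Y\to0$ in $L^1$.} We truncate $s_i$, using its fourth moment, and separate positive and negative parts. It then suffices to show that
\[
Y_\sigma:=\frac1N\sum_i\frac{I_i}{\pi_i}\sigma_i\chi_i\longrightarrow0\quad\text{in }L^2
\]
for arbitrary $\sigma_i=\sigma(\theta,W,x_i,y_i)\in[0,1]$. For $\eta\in[0,1]$, delete each training unit $i$ with probability $\eta\sigma_i/\sqrt n$, and let $m_j^\eta(t')$ be the resulting prediction, as in Lemma~\ref{lem:delete}. Put
\[
R_\eta:=\sum_jz_j\Big(y_j-\frac1\delta\int_{-2\delta}^{-\delta}m_j^\eta(t')^\up\,dt'\Big),
\]
where the lift also averages over the deletions. This is a polynomial in $\eta$. We have $R_0=R$, and the derivative at $0$ is
\[
\sum_jz_j\sum_{i\in S(t)\setminus\{j\}}\frac{\sigma_i}{\sqrt n}D_i\widetilde m_j^\up=-\sqrt\nu\,Y_\sigma .
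\]
By Lemmas~\ref{lem:delete} and~\ref{lem:design}(c), $\|R_\eta-R_0\|_2=o(\sqrt\nu)$ for each $\eta$.

To bound the second derivative, we first lift $m_j^\eta(t')$ to level $-\delta/2$. This averages the posterior mean over an independent thinning of $S(-\delta/2)\setminus\{j\}$. The retention probabilities are affine in $\eta$, have slopes at most $n^{-1/2}$ in absolute value, and lie in $[1/C,1-\delta/C]$. The second derivative of this average is the expectation of $m_j^\eta(t')\sum_{i\ne k}\ell_i\ell_k$, where $\ell_i$ is the score for $\eta$ of the $i$th retention indicator. The $\ell_i$ are independent and centered, with variances at most $C_\delta/n$. By the Cauchy--Schwarz inequality, and since $|S|/n$ and $m_j^\eta(t')$ have bounded fourth moments, this second derivative has $L^2$ norm at most $C_\delta$. Lifting from $-\delta/2$ to $t$, Lemma~\ref{lem:design}(c) gives $\|d^2R_\eta/d\eta^2\|_2\le C_\delta\sqrt\nu$.

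Taylor's formula now yields $\|Y_\sigma\|_2\le o(1)/\eta+C_\delta\eta$. As $\eta$ is arbitrary, the claim follows.

\textbf{Step 3: conclusion.} Let $Z:=(T-\tau)/\sqrt\nu$ and $\varphi(\zeta):=\E_pe^{\mathrm i\zeta Z}$. Combine \eqref{eq:allsame}--\eqref{eq:stein} with Step 2, and let $\eps\to0$. This gives $\E_p[Z\phi(Z)]\approx q\,\E_p\phi'(Z)$, that is, $\varphi'(\zeta)+q\zeta\varphi(\zeta)\approx0$, uniformly on compact sets. For $\zeta\ge0$,
\[
|\varphi(\zeta)-e^{-q\zeta^2/2}|\le\int_0^\zeta|\varphi'(u)+qu\varphi(u)|\,du .
\]
Along $\delta_N$, the left side therefore tends to zero in probability, uniformly on compact sets. By \eqref{eq:allsame}, $q$ is bounded away from $0$ and $\infty$ in probability, and $n\widehat V_\delta/q\to1$. L\'evy's continuity theorem and Slutsky's lemma, applied conditionally on the population, give (iii). \qed

\section{Proofs of the lemmas}

\subsection{Proof of Lemma \ref{lem:score}}\label{pf:score}

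By Bayes' formula, we need to write $(y-\bar g)\bar f$ approximately as the posterior mean of $sf_\theta$, where bars denote posterior means. The difficulty is that $\bar g\bar f$ is a product of two posterior means. We express multiplication by a polynomial as a differential operator, to which Lemma~\ref{lem:product} applies.

Fix integers $d$ and $m$. Write $\Pi_dg_\theta=\sum_{k\le d}(\nabla^*)^kU_k$, where the $U_k=U_k(\theta)$ are symmetric $k$-tensors of norm at most $C$. For $r\le k$, we regard $U_k$ as a matrix that maps $r$-tensors to $(k-r)$-tensors. Multiplication by $x$ is $\nabla^*+\nabla$. More generally, the Hermite product formula reads
\begin{equation}\label{eq:wick}
(\Pi_dg_\theta)\,\phi=\sum_{k\le d}\sum_{r\le k}\binom kr(\nabla^*)^{k-r}(U_k\nabla^r\phi).
\end{equation}
Let $\mathbb K$ be the Gaussian Sobolev space of order $d$ of $L^2(\lambda)$-valued functions of $x$. By \eqref{eq:basic}, $\nabla^rf_\theta$ is a bounded element of $(\R^{p_N})^{\otimes r}\otimes\mathbb K$. Apply Lemma~\ref{lem:product} to the pairs $(U_k,\nabla^rf_\theta)$ for $r\le k\le d$. We obtain $W$ and matrices $\Lambda_{kr}(\theta,W)$ of norm at most $C$, with $\Lambda_{k0}=U_k$. From now on, bars denote expectations given $(\cF_1(t),W)$. Define
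\[
\cL\phi:=\sum_{k\le d}\sum_{r\le k}\binom kr(\nabla^*)^{k-r}(\Lambda_{kr}\nabla^r\phi).
\]
This operator has three properties.

First, apply \eqref{eq:wick} with $\bar U_k$ and $\phi=\bar f$. Lemma~\ref{lem:product} and the continuity of $(\nabla^*)^{k-r}$ give
\begin{equation}\label{eq:P1}
\E\big\|\overline{\cL f_\theta}-(\Pi_d\bar g)\bar f\big\|_{L^2(\gamma\otimes\lambda)}\le C_dm^{-1/2}+o(1).
\end{equation}

Second, let $H_j$ be the Hermite tensor of order $j$. Then $(x-\nabla)^{\otimes j}\phi$ is the symmetrization of $\sum_l(-1)^l\binom jlH_{j-l}\otimes\nabla^l\phi$. It follows that $\cL\phi=\sum_{l\le d}\langle A_l(x),\nabla^l\phi\rangle$, where each $A_l$ is a sum of contractions of the $\Lambda_{kr}$ with Hermite tensors. Thus $A_l$ is a polynomial of degree at most $d$, with $L^2(\gamma)$ norm at most $C_d$. Hypercontractivity, used in $L^8$, and (C2) show that $\cL f_\theta/f_\theta$, evaluated at $(x_1,y_1)$, has $L^4$ norm at most $C_d$. This bound does not depend on $m$.

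Third, $\int\nabla^lf_\theta\,d\lambda=0$ for $l\ge1$ and almost every $x$. Hence $\int\cL f_\theta\,d\lambda=\cL1=\Pi_dg_\theta$.

Now set
\[
s:=y-(g_\theta-\Pi_dg_\theta)(x)-\frac{\cL f_\theta}{f_\theta}(x,y).
\]
The third property gives $\E[s_i\mid\theta,W,X]=0$, and the second gives $\|s_i\|_4\le C_d$. Let $e:=\overline{\cL f_\theta}/\bar f-\Pi_d\bar g$, evaluated at $(x_1,y_1)$. By Bayes' formula, the first term of $e$ is the conditional expectation of $\cL f_\theta/f_\theta$ given $(y_1,\cF_1(t),W)$. Consequently, $\|e\|_4\le C_d$ and
\[
\|\psi_1-r_1^W(t)\|_2\le2\|(g_\theta-\Pi_dg_\theta)(x_1)\|_2+\|e\|_2\le Cd^{-1/2}+\|e\|_2 .
\]
Given $W$ and the data on the other units, $(x_1,y_1)$ has density $\bar f$ with respect to $\gamma\otimes\lambda$. Splitting according to whether $|y_1|\le B$ and using \eqref{eq:P1}, we get
\[
\|e\|_1\le\lambda([-B,B])^{1/2}\{C_dm^{-1/2}+o(1)\}+C_d/B .
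\]
Finally, $\|e\|_2\le\|e\|_1^{1/3}\|e\|_4^{2/3}$, and $\|r_1^W(t)-r_1(t)\|_2\to0$ at regular levels by Lemma~\ref{lem:side}. It remains to choose $d$, then $B$, then $m$ large enough. \qed

\subsection{Proof of Lemma \ref{lem:cancel}}\label{pf:cancel}

We bound the covariances by the cubic variation of a martingale. This variation is small once we discard the values of $\theta$ for which the posterior moves abruptly.

\textbf{Construction.} Fix $\eta>0$ and an integer $K$. Choose regular levels $t_0<\dots<t_K$, one in each of $K+1$ equal subintervals of $[-1,1]$. Put
\[
h_k:=\bar f_{t_k}-\bar f_{t_{k-1}},\qquad G_k:=\big\{\E[\|h_k\|_\bH^2\mid\theta]\le\eta\big\},\qquad W:=(\one_A,\one_{G_1},\dots,\one_{G_K}).
\]
Since $W$ takes a bounded number of values, it is side information. Define $\rho_i(t):=\one_{A\cap G_k}r_i^W(t)$ for $t\in(t_{k-1},t_k]$, and $\rho_i(t):=0$ outside $(t_0,t_K]$. The bound on the fourth moment is immediate. As $\sum_k\E\|h_k\|_\bH^2\le C$, we have $\sum_k\P(G_k^c)\le C/\eta$. With Lemma~\ref{lem:side}, this gives
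\begin{equation}\label{eq:c1}
\int_{-1}^1\|\rho_1(t)-\one_Ar_1(t)\|_2\,dt\le C(\eta K)^{-1/4}+C/K+o(1).
\end{equation}

\textbf{Covariances.} Let $t\in(t_{k-1},t_k]$. By Lemma~\ref{lem:design}(a), the difference of second moments in the statement equals
\[
\Delta(t):=\sum_{i\ne j}\E\big[\one_{A\cap G_k}(1-\pi_i)(1-\pi_j)\,D_jm_i^W\,D_im_j^W\big].
\]
Condition on $X$, $W$ and the data on the units other than $i$ and $j$. Let $Q$ be the conditional law of $(y_i,y_j)$, and let $Q_0$ be the product of its marginals. Then $\alpha:=D_jm_i^W$ is a centered function of $y_j$, and $\beta:=D_im_j^W$ is a function of $y_i$. Hence
\[
\Big|\int\alpha\beta\,dQ\Big|=\Big|\int\alpha\beta\,d(Q-Q_0)\Big|\le\frac12\int(\alpha^2+\beta^2)\,d|Q-Q_0| .
\]
Moreover, $\int\alpha^2\,d|Q-Q_0|=\int\alpha^2\|D_jP_i^W\|_{L^1(\lambda)}\,dQ$. By symmetry,
\[
|\Delta(t)|\le N\sum_{j\ne1}\E\big[\one_{G_k}(D_jm_1^W)^2\|D_jP_1^W\|_{L^1(\lambda)}\big].
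\]
The martingales $m_1^W(t)$ and $P_1^W(t)$ jump by $D_jm_1^W$ and $D_jP_1^W$ when unit $j$ enters the sample. The entry level of $j$ has density at least $n/(CN)$ on $[-1,1]$. Therefore
\[
\frac1\nu\int_{t_{k-1}}^{t_k}|\Delta(t)|\,dt\le C\,\E\Big[\one_{G_k}\,[m_1^W]_k\sup_{t_{k-1}\le t\le t_k}\|P_1^W(t)-P_1^W(t_{k-1})\|_{L^1(\lambda)}\Big],
\]
where $[m_1^W]_k$ is the sum of the squared jumps on $(t_{k-1},t_k]$. The event $G_k$ is determined by $W$. We apply H\"older's inequality, and then the inequalities of Burkholder and Doob in $L^3$. The right side is at most
\[
C\,\big\|\one_{G_k}\{m_1^W(t_k)-m_1^W(t_{k-1})\}\big\|_3^2\;\big\|\one_{G_k}\|P_1^W(t_k)-P_1^W(t_{k-1})\|_{L^1(\lambda)}\big\|_3 .
\]
The endpoints are regular, so Lemma~\ref{lem:side} removes $W$. By \eqref{eq:basic}, we are left with $C\,\E[\one_{G_k}\|h_k(x_1)\|_\bY^3]+o(1)$.

\textbf{Cubic variation.} For $B\ge1$ and every $d$, we have at each $x$, in the norm of $\bY$,
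\[
\|h_k\|^3\le8B\|\Pi_dh_k\|^3+8B\|h_k-\Pi_dh_k\|^2+\|h_k\|^4/B .
\]
We evaluate this at $x_1$, multiply by $\one_{G_k}$, take expectations and sum over $k$. By hypercontractivity, the first term contributes at most $BC_d\sum_k\E[\one_{G_k}\|h_k\|_\bH^3]$. By Lemma~\ref{lem:conc} and the definition of $G_k$, this is at most $BC_d\sqrt\eta+o(1)$. The second term contributes at most $CB/d$, by \eqref{eq:basic} and the orthogonality of increments. The third contributes at most $C/B$, by Burkholder's inequality for Hilbert-valued martingales. Altogether,
\[
\frac1\nu\int_{t_0}^{t_K}|\Delta(t)|\,dt\le BC_d\sqrt\eta+CB/d+C/B+o(1).
\]
Choosing $B$, $d$, $\eta$ and $K$, in this order, makes both this bound and \eqref{eq:c1} as small as we wish. \qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:design}
Let $F$ and $\rho_1,\dots,\rho_N$ be functions of the population and of the indicators at level $s$, where $\rho_i$ does not depend on $I_i(s)$. Lifts are to a level $t>s$.
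\begin{itemize}
\item[(a)] At level $s$, $\E_p[z_i\rho_iF]=c_i\E_p[\rho_i\partial_iF]$, and
\[
\E_p\Big(\sum_iz_i\rho_i\Big)^2=\sum_ic_i\E_p\rho_i^2+\sum_{i\ne j}c_ic_j\E_p[\partial_j\rho_i\,\partial_i\rho_j].
\]
\item[(b)] $\sum_ic_i(t)\E_p(\partial_iF^\up)^2\le\V_p(F)/(t-s)$.
\item[(c)] The lift of $\sum_iz_i(s)\rho_i$ is $\sum_iz_i(t)\rho_i^\up$. Its second design moment is at most
\[
\{1+(t-s)^{-1}\}\sum_ic_i(t)\E_p\rho_i^2 .
\]
\end{itemize}
Parts (b) and (c) also hold for randomized $F$ and $\rho_i$.
\end{lemma}
\begin{proof}
The first identity follows by averaging over $I_i$. Applying it twice gives the second. For (b), write $F=\sum_{J\subset U_N}F_J\prod_{j\in J}z_j(s)$. The monomials are orthogonal, and $\E_p[z_j(s)\mid I_j(t)]=z_j(t)$. Thus $F^\up$ is the same polynomial in the $z_j(t)$. The left side of (b) equals
\[
\sum_J|J|e^{-(t-s)|J|}F_J^2\prod_{j\in J}c_j(s),
\]
and $ke^{-(t-s)k}\le(t-s)^{-1}$ for all $k$. For (c), apply (a) at level $t$, bound each product by half the sum of the squares, and apply (b) to each $\rho_i$. Any extra randomization can be averaged out first.
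\end{proof}

\begin{lemma}\label{lem:side}
Let $t$ be regular and let $W$ be side information at level $t$. On $\{I_1(t)=0\}$, the total variation distance between the laws of $y_1$ given $(\cF(t),W)$ and given $\cF(t)$ tends to zero in mean.

If $W$ is generated from the population alone, then $\|P_1^W(t)-P_1(t)\|_{L^1(\lambda)}$ and $m_1^W(t)-m_1(t)$ tend to zero in every $L^q$, $q<\infty$. If $W$ is generated from $\theta$ alone, then also $\E\|\bar f_t^W-\bar f_t\|_\bH^2\to0$.
\end{lemma}
\begin{proof}
For $u\ge t$ and $i\notin S(u)$, let $K_i(u)$ be the Kullback--Leibler divergence of the law of $y_i$ given $(\cF(u),W)$ from its law given $\cF(u)$. After level $t$, an unsampled unit $i$ enters with hazard rate $\pi_i(u)$, whatever the values of $(\theta,y,W)$. The chain rule for mutual information, applied to the successive entries, gives
\[
\int_t^{t+h_N}\sum_i\E\big[\{1-I_i(u)\}\pi_i(u)K_i(u)\big]du=O(n^{2/3}).
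\]
By symmetry, some $u\in[t,t+h_N]$ satisfies $\E[\{1-I_1(u)\}K_1(u)]=O(n^{-1/6})$. By Pinsker's inequality, the two laws at level $u$ are close in mean on $\{I_1(u)=0\}$. The law without $W$ has density $\bar f_u(\cdot\mid x_1)$, which is close to $\bar f_t(\cdot\mid x_1)$ because $t$ is regular. Now take conditional expectations given $\cF(t)$, $W$ and $\{I_1(u)=0\}$. On $\{I_1(t)=0\}$, the last event has conditional probability at least $1/C$ and is conditionally independent of $y_1$. This proves the first claim.

If $W$ is generated from the population, the two laws have densities $P_1^W(t)$ and $P_1(t)$, which do not depend on $L_1$. Since $1-\pi_1(t)\ge1/C$, the restriction to $\{I_1(t)=0\}$ can be dropped. The remaining claims follow from the moment bounds on $y_1$ and the inequality
\[
\Big(\int w|P-P'|\,d\lambda\Big)^2\le\|P-P'\|_{L^1(\lambda)}\int w^2(P+P')\,d\lambda .
\]
For the means, take $w=|y|$. For the last claim, take $w=(1+y^2)^2$, and use that $P_1^W(t)=\bar f_t^W(\cdot\mid x_1)$ is bounded.
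\end{proof}

The next lemma adapts the Gaussian perturbation argument of \citet{KM} and \citet{BM}. We condition on $\theta$, so that no assumption on the prior is needed.

\begin{lemma}\label{lem:gauss}
Let $u_1,\dots,u_K$ be uniformly bounded functions of $\theta$ with values in separable Hilbert spaces, where $K$ is fixed. There is side information $W$, generated from $\theta$ alone, such that for each $k$, uniformly in $t\in[-1,1]$,
\[
\E\big\|\Cov(u_k\mid\cF_1(t),W)\big\|_{\rm op}\to0,\qquad \E\,\V\big(\|\bar u_k\|^2\mid\theta,W\big)\to0,
\]
where $\bar u_k:=\E[u_k\mid\cF_1(t),W]$.
\end{lemma}
\begin{proof}
We may assume that $\|u_k\|\le1$. After projecting with mean squared error at most $1/N$, we may also assume that the spaces have finite dimension. Let $W:=(a_k,a_ku_k+Z_k)_{k\le K}$, where the $a_k$ are uniform on $[n^{1/3},2n^{1/3}]$ and the $Z_k$ are standard Gaussian vectors, all independent. The mutual information between $W$ and $\theta$ is at most $2Kn^{2/3}$, so $W$ is side information.

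Fix $k$, drop this index, and condition on the other $a_l$. Let $\Sigma$ be the posterior covariance of $u$. The derivative of $\E[\|u-\bar u\|^2\mid a]$ with respect to $a^2$ is $-\E[\|\Sigma\|^2\mid a]$ \citep{PP}. Integrating over $a$ gives $\E[a^2\|\Sigma\|^2]\le C$, which proves the first claim.

For the second claim, write $u'=u(\theta')$ and define
\[
F(a):=\log\int\exp\Big(a^2\langle u',u\rangle+a\langle u',Z\rangle-\frac{a^2}2\|u'\|^2\Big)\,\ell(\theta')\,d\xi_N(\theta').
\]
Here $\ell(\theta')$ is the product of $\prod_{j\in S(t)\setminus\{1\}}f_{\theta'}(y_j\mid x_j)$ and of the analogous exponentials for the other $u_l$. The Jacobian of $\bar u$ in $Z$ is $a\Sigma$, so
\[
F'(a)=a\|\bar u\|^2+2a\langle\bar u,u-\bar u\rangle+\big(\langle\bar u,Z\rangle-\operatorname{div}_Z\bar u\big).
\]
By Gaussian integration by parts, the last term is centered given $(\theta,a)$, and its second moment is at most $1+\E[a^2\|\Sigma\|^2]$. Also, $\E\langle\bar u,u-\bar u\rangle^2\le\E\|\Sigma\|_{\rm op}$. Hence $F'(a)/a-\|\bar u\|^2\to0$ in $L^2$, and $|\E[F'(a)\mid\theta,a]|\le3a$.

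Next, $\V(F(a)\mid\theta,a)\le C_Kn$ for $0\le a\le3n^{1/3}$. Indeed, the Gaussian vectors contribute $O(n^{2/3})$ by the Poincar\'e inequality. Removing unit $j$ changes $F$ by $I_j(t)$ times the logarithm of an average of $f_{\theta'}(y_j\mid x_j)$, taken under the posterior without $j$. By Jensen's inequality, the boundedness of $f_{\theta'}$ and \eqref{eq:basic2}, this change has second moment at most $Cn/N$. The Efron--Stein inequality bounds the contribution of the units by $Cn$.

Finally, $F''\ge-3$, so $\Psi(a):=F(a)+3a^2/2$ is convex. Let $\Psi_0(a)$ be its mean given $(\theta,a)$, and let $\eta:=n^{1/4}$. By convexity,
\[
|\Psi'(a)-\Psi_0'(a)|\le\frac1\eta\sum_{l=-1}^1|(\Psi-\Psi_0)(a+l\eta)|+\Psi_0'(a+\eta)-\Psi_0'(a-\eta).
\]
Since $|\Psi_0'(a)|\le6a$, averaging over $a$ bounds the mean of the right side by $C_K(\sqrt n/\eta+\eta)=o(n^{1/3})$. Thus the bounded variable $\|\bar u\|^2$ is within $o(1)$ in $L^1$ of a function of $(\theta,W)$.
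\end{proof}

\begin{lemma}\label{lem:conc}
Let $u$ be the image of $f_\theta$ under a linear map of bounded norm from $\bH$ to a Hilbert space, and let $\bar u_t:=\E[u\mid\cF_1(t)]$. For regular levels $t\le t'$,
\[
\E\,\V\big(\|u-\bar u_t\|^2\mid\theta\big)\to0,\qquad \E\,\V\big(\|\bar u_{t'}-\bar u_t\|^2\mid\theta\big)\to0 .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gauss} to $u$, and remove $W$ from the posterior mean by Lemma~\ref{lem:side}. This shows that $\langle\bar u_t,u-\bar u_t\rangle\to0$ in $L^2$ and that $\E\,\V(\|\bar u_t\|^2\mid\theta,W)\to0$. The conditioning on $W$ can be dropped, since $\bar u_t$ is independent of $W$ given $\theta$. Conditioning on $\cF_1(t')$ shows that $\langle\bar u_t,\bar u_{t'}-\bar u_t\rangle\to0$ as well. Up to $o(1)$ in $L^2$, the two quantities are therefore $\|u\|^2-\|\bar u_t\|^2$ and $\|\bar u_{t'}\|^2-\|\bar u_t\|^2$.
\end{proof}

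\begin{lemma}\label{lem:product}
Let $U(\theta):E_2\to E_1$ and $\Psi(\theta):E_3\to E_2$ be operators between separable Hilbert spaces, with Hilbert--Schmidt norms at most $C$. Fix an integer $m$. There is side information $W$, generated from $\theta$ alone, such that for each $t\in[-1,1]$ some operator $\Lambda(\theta,W)$ satisfies $\|\Lambda\|\le\|U\|$ and
\[
\E\big\|\bar U\,\bar\Psi-\overline{\Lambda\Psi}\big\|\le Cm^{-1/2}+o(1),
\]
uniformly in $t$. Here the norms are Hilbert--Schmidt norms, and bars denote expectations given $(\cF_1(t),W)$. If $E_2=\R$, we may take $\Lambda=U$. A single $W$ serves any fixed number of pairs.
\end{lemma}
\begin{proof}
Choose measurable singular value decompositions, and keep the $m$ leading terms:
\[
U'=\sum_{k\le m}\alpha_k\beta_k^\top,\qquad \Psi'=\sum_{l\le m}\phi_l\,w_l^\top .
\]
Each of the families $(\beta_k)$ and $(\phi_l)$ is orthonormal in $E_2$, up to zero terms, and the singular values are absorbed in the orthogonal families $(\alpha_k)$ and $(w_l)$. The remainders have operator norm at most $Cm^{-1/2}$, and so do their posterior means. Hence $\|\bar U\bar\Psi-\bar U'\bar\Psi'\|\le Cm^{-1/2}$.

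Apply Lemma~\ref{lem:gauss} to all the $\alpha_k$, $\beta_k$, $\phi_l$ and $\beta_k+\phi_l$. If $u$ is one of these vectors and $w$ is any bounded random vector, the Cauchy--Schwarz inequality in each coordinate of $w$ gives
\begin{equation}\label{eq:decor}
\big\|\overline{uw^\top}-\bar u\,\bar w^\top\big\|^2\le\|\Cov(u\mid\cF_1(t),W)\|_{\rm op}\,\overline{\|w\|^2},
\end{equation}
which tends to zero in mean. By polarization, $\langle\bar\beta_k,\bar\phi_l\rangle$ is within $o(1)$ in $L^2$ of $q_{kl}:=\E[\langle\bar\beta_k,\bar\phi_l\rangle\mid\theta,W]$. Writing $\simeq$ for equality up to $o(1)$ in $L^2$, we obtain
\[
\bar U'\bar\Psi'\simeq\sum_{k,l}\langle\bar\beta_k,\bar\phi_l\rangle\,\bar\alpha_k\bar w_l^\top\simeq\sum_{k,l}\langle\bar\beta_k,\bar\phi_l\rangle\,\overline{\alpha_kw_l^\top}\simeq\sum_{k,l}\overline{q_{kl}\,\alpha_kw_l^\top}=\overline{\Lambda\Psi},
\]
where $\Lambda:=\sum_{k,l}q_{kl}\,\alpha_k\phi_l^\top$. The inequalities of Jensen and Bessel give $\sum_l\langle\bar\beta_k,\bar\phi_l\rangle^2\le1$, and hence $\sum_lq_{kl}^2\le1$. Thus $\|\Lambda\|^2\le\sum_k\|\alpha_k\|^2\le\|U\|^2$.

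If $E_2=\R$, we include $U$ among the vectors and use \eqref{eq:decor} directly. For several pairs, we apply Lemma~\ref{lem:gauss} to all their vectors at once.
\end{proof}

\begin{lemma}\label{lem:lln}
Fix $\delta\in(0,1/2)$. There are levels $t_*\in[-2\delta,-\delta]$ such that
\[
G(t):=\frac1\nu\sum_i\frac{I_i(t)}{\pi_i(t)}\,c_i(0)\,r_i(t_*)^2
\]
satisfies $\E\,\V(G(t)\mid\theta)\to0$, uniformly in $t\in[-1,1]$.
\end{lemma}
\begin{proof}
The martingale $m_1(\cdot)$ has bounded expected quadratic variation, so $\int_{-1}^1\E\{D_2m_1(u)\}^2du\le C/n$. We can therefore choose a regular $t_*\in[-2\delta,-\delta]$ with $D_2m_1(t_*)\to0$ in $L^2$, and hence in every $L^q$.

Write $G(t)=N^{-1}\sum_ia_i$, where $a_i:=I_i(t)w(x_i)r_i(t_*)^2/\pi_i(t)$ and $w(x_i):=nc_i(0)/N\le C$. Since $\E a_1^2\le CN/n$, it suffices to show that $\E\Cov(a_1,a_2\mid\theta)\to0$. Remove units $1$ and $2$ from both training sets. This changes the two residuals by at most $|D_2m_1|$ and $|D_1m_2|$. These bounds do not depend on $(L_1,L_2)$, and the weights $I_i/\pi_i$ have mean one, so the expected covariance changes by $o(1)$.

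After this removal, $a_1$ and $a_2$ are independent given $\theta$ and the other units. Up to $o(1)$ in $L^2$, their common conditional mean is
\[
\iint w\,(y-g_\theta)^2f_\theta\,d\lambda\,d\gamma+\big\|\sqrt w\,\big(g_\theta-\E[g_\theta\mid\cF_1(t_*)]\big)\big\|_{L^2(\gamma)}^2 .
\]
Its expected variance given $\theta$ tends to zero by Lemma~\ref{lem:conc}.
\end{proof}

\begin{lemma}\label{lem:delete}
Let $W$ be generated from $\theta$ alone, let $\sigma_i=\sigma(\theta,W,x_i,y_i)\in[0,1]$, and let $\eta\in[0,1]$. Delete each unit $i$ of $S(t)$ independently with probability $\eta\sigma_i/\sqrt n$. Let $m_j^\eta(t)$ be given by the formula for $m_j(t)$ applied to the remaining units, ignoring how they were selected. Then $\|m_1^\eta(t)-m_1(t)\|_2\to0$ at regular levels.
\end{lemma}
\begin{proof}
Since (C2) is uniform in $\theta$, all moments of $m_1^\eta$ are bounded. We have
\[
\E(m_1^\eta-m_1)^2=\big\{\E(y_1-m_1^\eta)^2-\E r_1^2\big\}+2\,\E[(m_1^\eta-m_1)r_1].
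\]

\textbf{First term.} Given $(\theta,W)$, the records $(I_j,I_jx_j,I_jy_j)$ are independent, both before and after deletion. For one record, the $\chi^2$ divergence of the new law from the old one is at most $C(n/N)n^{-1}=C/N$. For the whole training set, it is therefore bounded. By Lemma~\ref{lem:conc}, the squared $L^2(\gamma)$ error of the posterior mean of $g_\theta$ is within $o(1)$ in $L^2$ of a function of $\theta$. By the Cauchy--Schwarz inequality, the error after deletion is within $o(1)$ in $L^1$ of the same function. Hence the first term tends to zero.

\textbf{Second term.} Let $J\subset S(t)$ be the set of deleted units. Its entropy given $\cF(t)$ is $O(\sqrt n\log n)$, so $J$ is side information at level $t$. The variable $m_1^\eta$ is determined by $(\cF(t),J)$ and does not depend on $L_1$. Therefore
\[
\E[(m_1^\eta-m_1)r_1]=\E\Big[\frac{1-I_1(t)}{1-\pi_1(t)}\,(m_1^\eta-m_1)\,\big\{\E[y_1\mid\cF(t),J]-m_1\big\}\Big],
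\]
which tends to zero by Lemma~\ref{lem:side} and the moment bounds.
\end{proof}

\end{document}
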